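# The Limits of PAC-Bayesian Bounds based on Margins and Rényi Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Bégin, Germain, Laviolette and Roy observed that Markov's inequality makes PAC-Bayesian bounds on the Gibbs risk loose for weak voters, but not for strong ones. We ask how much of this loss can be recovered from the training margins of the vote and a Rényi divergence of any order $\alpha\in[1,\infty]$.

We first characterize all bounds, valid for every sample size $m$ and confidence $1-\delta$, that add a continuous margin loss to fixed multiples of the divergence and of $\ln\frac1\delta$, both divided by $m$. The answer does not depend on $\alpha$. We then give a parameter-free bound and a converse for arbitrary functions of the margin distribution and the divergence. If the margins take $J$ values and meet an integrality condition, the divergence exceeds $2J\ln(m+1)$, and $\delta\le\frac12$, the two agree up to a shift of $O(J\ln m)$ in the divergence and an additive $3/m$. Finally, we determine exactly when the margins improve on the classical kl bound with the same complexity term.

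## 1 INTRODUCTION

A weighted majority vote is described by a *posterior* distribution $Q$ over a set of *voters*. PAC-Bayesian theory [McAllester, 1999] studies it through the *Gibbs risk* $R_D(G_Q)$, the error of a voter drawn from $Q$. The reference guarantee is the kl bound [Seeger, 2002, Maurer, 2004]. Given a *prior* $P$ and a sample $S$ of size $m$, with probability at least $1-\delta$ every $Q$ satisfies

$$m\,\mathrm{kl}\big(R_S(G_Q),R_D(G_Q)\big)\le \mathrm{KL}(Q\|P)+\ln\frac{2\sqrt m}{\delta}.\tag{1}$$

Bégin et al. [2016] split the proof of such bounds into four inequalities, replaced one by a Rényi change of measure, and measured the slack of each. With weak voters, most of the gain from the Rényi divergence was lost at Markov's inequality. With strong voters, that step was harmless. They proposed trying Chebyshev's inequality in its place.

We study how far any such replacement can go. The empirical Gibbs risk does not reveal whether the voters err on the same examples, so we allow the bound to use the whole distribution of the training *margins*. There are three results.

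1. We find all additive bounds with a continuous margin loss that hold for every $m$ and $\delta$ (Theorems 4 and 10). They may weight $\ln\frac1\delta$ less than the divergence, by any real ratio. No Rényi order above one enlarges this family.
2. We give a parameter-free bound, computed by a convex program (Theorem 7). For $J$-valued margins, under the conditions in the abstract, no function of the margins and a Rényi divergence improves on it by more than $O(J\ln m)$ in the divergence and $3/m$ in the risk (Theorem 9).
3. We give an exact criterion for the margins to help (Theorem 11). To first order, they help when the correlation between the voters' errors is below the share of $\ln\frac1\delta$ in $\mathrm{KL}(Q\|P)+\ln\frac1\delta$.

The closest optimality results concern the best comparison function inside the four-step proof. Foong et al. [2021] show that, with the KL divergence, no choice beats (1) with its factor $2\sqrt m$ removed; see also Hellström and Guedj [2024]. Our lower bounds apply to every method of proof. For a single selected classifier, such lower bounds are known [*e.g.*, Li and Long, 2026].

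Among upper bounds, those of Tolstikhin and Seldin [2013] and Jang et al. [2023] adapt to the variance. For the zero-one loss, however, they see only the empirical risks of individual voters, and Section 5 shows that no bound of this kind can match ours.

That confidence can be cheaper than complexity is known. Up to constants, it follows from Bousquet [2002] and the Rademacher bounds of Kakade et al. [2008]. Catoni and Giulini [2017] and Lugosi and Neu [2023] also separate the two terms. Moreover, applying a PAC-Bayesian theorem to $k$ voters drawn from $Q$ [Langford et al., 2001, Lacasse et al., 2010] weights the divergence $k$ times as much as $\ln\frac1\delta$. To our knowledge, the exact trade-off and its converse are new.

Section 2 proves the additive bounds, and Section 3 removes their parameters. Section 4 contains the lower bounds. Section 5 compares the result with (1), and Section 6 concludes.

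## 2 A PROOF WITHOUT MARKOV'S INEQUALITY

### 2.1 The Setting

The sample $S=(z_1,\dots,z_m)$ consists of independent examples $z=(x,y)$ from a distribution $D$ on $\mathcal X\times\{-1,1\}$. The set $\mathcal H$ of voters $\mathcal X\to\{-1,1\}$ carries a countably generated $\sigma$-algebra, and $(h,x)\mapsto h(x)$ is measurable.

**Definition 1** (Profile). For a distribution $Q$ on $\mathcal H$, let

$$W_Q(x,y)=\mathop{\mathbf E}_{h\sim Q}I\big[h(x)\ne y\big].$$

The *profile* of $Q$ on $S$ is the vector $w^Q=(W_Q(z_1),\dots,W_Q(z_m))$.

The margin of the vote on $z_i$ is $1-2w_i^Q$. Angle brackets denote an average over $i$, so that $R_S(G_Q)=\langle w^Q\rangle$, while $R_D(G_Q)=\mathbf E_{z\sim D}W_Q(z)$. We write

$$\mathrm{kl}(q,p)=q\ln\tfrac qp+(1-q)\ln\tfrac{1-q}{1-p},\qquad \mathrm{kl}^{-1}(q,t)=\max\{p:\mathrm{kl}(q,p)\le t\}.$$

The Rényi divergence is $D_\alpha(Q\|P)=\frac1{\alpha-1}\ln\mathbf E_P(dQ/dP)^\alpha$, extended by limits to $\alpha=1$ and $\alpha=\infty$. It is nondecreasing in $\alpha$, and $D_1=\mathrm{KL}$ [van Erven and Harremoës, 2014]. If $Q$ is $P$ conditioned on a set of mass $e^{-d}$, every order takes the value $d$.

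### 2.2 A Convex Margin Loss

**Definition 2.** For $a\ge b\ge0$, $\gamma\ge1$ and $w\in[0,1]$, let

$$\varphi_{a,b,\gamma}(w)=\sup_{0<u<1,\ v>0}\Big[\gamma-v(\gamma-u)+b\ln v-a\,\mathrm{kl}(w,u)\Big].\tag{2}$$

Taking $v=1$ and $u\to w$ shows that $\varphi_{a,b,\gamma}(w)\ge w$.

**Lemma 3.** *If $a\ge b>0$ and $\gamma>1$, then $\varphi_{a,b,\gamma}$ is finite, continuous and convex on $[0,1]$. The supremum in (2) is unchanged if $u$ ranges over $[0,1]$.*

*Proof.* Maximizing over $v$ turns the bracket into

$$\gamma-b-b\ln\frac{\gamma-u}{b}-a\,\mathrm{kl}(w,u),\tag{3}$$

which is bounded above. An endpoint $u\in\{0,1\}$ gives a finite value only when $u=w$, and that value is a limit of interior values. Hence both ranges of $u$ give the same supremum.

Over the open range, we have a supremum of continuous functions of $w$, which is lower semicontinuous. Over the closed range, we maximize a jointly upper semicontinuous function over a compact set, which gives upper semicontinuity. It remains to prove convexity on $(0,1)$.

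Substitute $u=we^s/Z$ and $v=tZ$, where $Z=1-w+we^s$, $s\in\mathbb R$ and $t>0$. Then $\mathrm{kl}(w,u)=\ln Z-ws$, and the bracket in (2) equals

$$\gamma-t(\gamma Z-we^s)+b\ln t+aws-(a-b)\ln Z .$$

For fixed $(s,t)$ this is convex in $w$, because $Z$ is affine in $w$ and $a\ge b$. So is its supremum. □

The loss is easy to evaluate, since the maximizer of (3) solves the quadratic equation $bu(1-u)=a(u-w)(\gamma-u)$.

### 2.3 Separate Weights for Complexity and Confidence

Like the proof of Bégin et al. [2016], the next proof has four steps. Markov's inequality gives way to a second change of measure, on the examples. Conditioning on the bad event and revealing the sample one point at a time is the method of Marton [1996]. The resulting sequence of posteriors plays the role of the online learner of Lugosi and Neu [2023].

**Theorem 4.** *Fix $D$, $\mathcal H$, a prior $P$, $\delta\in(0,1]$, and numbers $a\ge b>0$ and $\gamma>1$. With probability at least $1-\delta$ over $S\sim D^m$,*

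$$\forall Q\text{ on }\mathcal H:\quad R_D(G_Q)\le\big\langle\varphi_{a,b,\gamma}(w^Q)\big\rangle+\frac{a\,\mathrm{KL}(Q\|P)+b\ln\frac1\delta}{m}.\tag{4}$$

*Proof.* Write $\varphi=\varphi_{a,b,\gamma}$. The pairs $(dQ/dP,\mathrm{KL}(Q\|P))$ with finite divergence form a separable subset of $L^1(P)\times\mathbb R$. Fix a dense sequence of them. As $\varphi$ is continuous, whenever some posterior violates (4), a member of this sequence does too. So the bad event $\mathcal E$ is measurable, and on $\mathcal E$ we may let $Q_S$ be the first violating member. Note that $\mathrm{KL}(Q_S\|P)\le m/a$.

Suppose $\varepsilon=D^m(\mathcal E)>0$. **All expectations below are under $D^m$ conditioned on $\mathcal E$.** For $0\le i\le m$, let

$$Q_i=\mathbf E[Q_S\mid z_1,\dots,z_i],\qquad \varepsilon_i=D^m(\mathcal E\mid z_1,\dots,z_i).$$

For $i\ge1$, put

$$\bar w_i=W_{Q_i}(z_i),\qquad u_i=W_{Q_{i-1}}(z_i),\qquad v_i=\varepsilon_{i-1}/\varepsilon_i .$$

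*Jensen's inequality.* Since $W_Q$ is linear in $Q$, we have $\bar w_i=\mathbf E[W_{Q_S}(z_i)\mid z_1,\dots,z_i]$. Lemma 3 gives

$$\mathbf E\,\varphi(\bar w_i)\le\mathbf E\,\varphi(W_{Q_S}(z_i)).\tag{5}$$

*Change of measure on the voters.* By data processing, $\mathrm{kl}(\bar w_i,u_i)\le\mathrm{KL}(Q_i\|Q_{i-1})$. Because $Q_{i-1}$ is the conditional mean of $Q_i$,

$$\mathbf E\,\mathrm{KL}(Q_i\|Q_{i-1})=\mathbf E\,\mathrm{KL}(Q_i\|P)-\mathbf E\,\mathrm{KL}(Q_{i-1}\|P).$$

The sum telescopes and $Q_m=Q_S$, so

$$\sum_i\mathbf E\,\mathrm{kl}(\bar w_i,u_i)\le\mathbf E\,\mathrm{KL}(Q_S\|P).\tag{6}$$

*Change of measure on the examples.* Given $\mathcal E$ and the earlier examples, $z_i$ has density $\varepsilon_i/\varepsilon_{i-1}$ with respect to $D$. Since $\gamma-W_{Q_{i-1}}\ge0$,

$$\mathbf E\big[v_i(\gamma-u_i)\mid z_1,\dots,z_{i-1}\big]\le\gamma-R_D(G_{Q_{i-1}}).$$

The Gibbs risk is linear in the posterior, and $\varepsilon_m=1$ on $\mathcal E$. Therefore

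$$\mathbf E\big[\gamma-v_i(\gamma-u_i)\big]\ge\mathbf E\,R_D(G_{Q_S}),\qquad \sum_i\ln v_i=\ln\varepsilon.\tag{7}$$

*Supremum.* By (2) and Lemma 3,

$$\varphi(\bar w_i)\ge\gamma-v_i(\gamma-u_i)+b\ln v_i-a\,\mathrm{kl}(\bar w_i,u_i).$$

Average over $i$, take expectations, and apply (5)–(7):

$$\mathbf E\,R_D(G_{Q_S})\le\mathbf E\big\langle\varphi(w^{Q_S})\big\rangle+\frac{a\,\mathbf E\,\mathrm{KL}(Q_S\|P)+b\ln\frac1\varepsilon}{m}.$$

Since $Q_S$ violates (4) everywhere on $\mathcal E$, this forces $\varepsilon<\delta$. □

For $a=b$ the loss is affine, and (4) gives the tangent lines of the bound of Catoni [2007] with parameter $\ln\frac\gamma{\gamma-1}$. The passage to $a>b$ has a Gaussian analogue in the hypercontractivity theorem of Bobkov et al. [2001].

## 3 FROM FIXED WEIGHTS TO A PARAMETER-FREE BOUND

### 3.1 A Program with Two Budgets

**Definition 5.** For $w\in[0,1]^m$ and $K,L>0$, let $\mathcal B(w,K,L)$ be the maximum of $1-\langle v(1-u)\rangle$ over $u\in[0,1]^m$ and $v\in(0,\infty)^m$, subject to $\langle v\rangle\le1$ and

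$$\sum_i\mathrm{kl}(w_i,u_i)\le K,\tag{8}$$

$$\sum_i\mathrm{kl}(w_i,u_i)+\sum_i\ln\frac1{v_i}\le K+L.\tag{9}$$

The feasible set is compact and contains $(w,\mathbf 1)$, so the maximum exists. We set $\mathcal B=1$ when $K=\infty$.

One may read $u_i$ as the error weight of the vote on unseen examples resembling $z_i$, and $v_i/m$ as the probability of such examples. The remaining probability goes to examples on which all voters err. The divergence budget $K$ can pay for overfitting or for an unrepresentative sample. Constraint (8) says that the confidence budget $L$ can pay only for the latter. With $u=w$, the program is a one-sided empirical likelihood bound [Owen, 1988, Honda and Takemura, 2010].

**Lemma 6.** *The supremum in Definition 5 is unchanged if we require that $u\in(0,1)^m$ and that $(u_i,v_i)$ depend on $i$ only through $w_i$. Moreover,*

$$\mathcal B(w,K,L)=\min_{a\ge b\ge0,\ \gamma\ge1}\Big[\big\langle\varphi_{a,b,\gamma}(w)\big\rangle+\frac{aK+bL}{m}\Big].\tag{10}$$

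*Proof.* Move a feasible pair slightly towards $(w,\mathbf 1)$. By convexity, (8) and (9) become strict. Any coordinate $u_i\in\{0,1\}$ equals $w_i$ and can now be moved slightly inside. So we may take $u\in(0,1)^m$.

Use the variables $s_i=\ln\frac{u_i}{1-u_i}$ and $t_i=\ln(v_i(1-u_i))$. The objective $1-\langle e^{t}\rangle$ is concave, and $v_i=e^{t_i}+e^{s_i+t_i}$ is convex. Up to constants, the summands of (8) are $\ln(1+e^{s_i})-w_is_i$, and those of (9) are $-w_is_i-t_i$. The program is thus convex. Averaging $(s_i,t_i)$ over indices with equal $w_i$ proves the first claim.

A point with $u$ near $w$ and $v$ slightly below $\mathbf 1$ is strictly feasible. By Slater's theorem, strong duality holds and the dual optimum is attained [Boyd and Vandenberghe, 2004, Section 5.2.3]. Give the constraints $\langle v\rangle\le1$, (8) and (9) the multipliers $\gamma-1$, $(a-b)/m$ and $b/m$. The Lagrangian is then $(aK+bL)/m$ plus the average of the brackets in (2), which yields (10). □

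### 3.2 The Bound

**Theorem 7.** *Fix $D$, $\mathcal H$, a prior $P$ and $\delta\in(0,1]$. With probability at least $1-\delta$ over $S\sim D^m$,*

$$\forall Q\text{ on }\mathcal H:\quad R_D(G_Q)\le\mathcal B\Big(w^Q,\ \max\{\mathrm{KL}(Q\|P),1\},\ \ln\frac{(2m)^4}\delta\Big)+\frac3m .$$

*Proof.* We may assume $m\ge2$. Let $\Gamma$ consist of the numbers $m(1+\frac1m)^{-j}$, $j=0,1,\dots$, that are at least $m^{-2}$. Using $\ln m\le(m-1)/\sqrt m$,

$$|\Gamma|\le1+3(m+1)\ln m\le4m^{3/2}.$$

Consider the triples $(a',b',b'+c')$ with $a'\ge b'$ in $\Gamma$, $c'\in\{\frac1m,\frac2m,\dots,1\}$ and $b'+c'>1$. There are at most $(2m)^4$ of them. By a union bound, with probability at least $1-\delta$, inequality (4) holds for all of them with $L=\ln((2m)^4/\delta)$ in place of $\ln\frac1\delta$.

On this event, fix $Q$. Write $w=w^Q$, $K=\max\{\mathrm{KL}(Q\|P),1\}$, $\tau=(K+L)/m$ and $\mathcal B=\mathcal B(w,K,L)$. There is nothing to prove unless $\mathcal B<1-\frac1m$. The choice $u_i=1-(1-w_i)e^{-K/m}$, $v_i=e^{-L/m}$ is feasible and gives $\mathcal B\ge1-e^{-\tau}$. Hence $\tau\le\ln m$.

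Let $(a,b,\gamma)$ attain (10). As $\varphi_{a,b,\gamma}\ge0$, we have $aK+bL\le m$, so $b\le a\le m$. Also $b>0$, because $\varphi_{a,0,\gamma}\ge1$.

Put $c=\gamma-b$. For fixed $b$, the derivative of (3) in $c$ has the sign of $c-u$. Projecting $c$ onto $[0,1]$ therefore does not increase the loss, and it preserves $b+c\ge1$. So we may assume $c\in[0,1]$.

Round $a$ and $b$ up to $a',b'\in\Gamma$, and let $c'=\min\{1,(\lfloor mc\rfloor+1)/m\}$. Then $a'\ge b'$ and $b'+c'>1$. The bracket in (2) can be written as

$$uv+c(1-v)-b(v-1-\ln v)-a\,\mathrm{kl}(w,u).$$

It is nonincreasing in $a$ and $b$, and it grows by at most $\frac1m$ when $c$ becomes $c'$. Finally,

$$\frac{a'K+b'L}m\le\Big(1+\frac1m\Big)\Big(\frac{aK+bL}m+\frac\tau{m^2}\Big)\le\frac{aK+bL}m+\frac2m .$$

Thus (4) for the rounded triple gives $R_D(G_Q)\le\mathcal B+\frac3m$. □

## 4 LOWER BOUNDS FOR EVERY RÉNYI ORDER

### 4.1 Bounds of Arbitrary Form

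**Definition 8.** A function $U(w,d)$, invariant under permutations of $w$, is *valid for* $(m,\delta,\alpha)$ if the following holds for all finite $\mathcal X$ and $\mathcal H$, all $D$ and all $P$. With probability at least $1-\delta$, every $Q\ll P$ satisfies $R_D(G_Q)\le U(w^Q,D_\alpha(Q\|P))$.

No convexity, monotonicity or continuity of $U$ is assumed.

**Theorem 9.** *Let $m\ge2$, $\delta\in(0,\frac12]$ and $\alpha\in[1,\infty]$, and let $U$ be valid for $(m,\delta,\alpha)$. Suppose that $w$ takes $J$ distinct values $\omega_1,\dots,\omega_J$, with multiplicities $m_1,\dots,m_J$, and that every $m_j\omega_j$ is an integer. Then, for all $d>2J\ln(m+1)$,*

$$U(w,d)\ \ge\ \mathcal B\Big(w,\ d-2J\ln(m+1),\ \ln\frac1\delta\Big).$$

The construction uses independent *juries*. Each jury has its own notion of the difficulty of an example, and its members err independently given that difficulty.

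*Proof.* Let $K=d-2J\ln(m+1)$ and $L=\ln\frac1\delta$. Take a feasible pair of the restricted form in Lemma 6, and write $(u_j,v_j)$ for its value on the $j$th group. Let $p$ be its objective value, and let $\kappa=\sum_jm_j\mathrm{kl}(\omega_j,u_j)\le K$. It suffices to prove $U(w,d)\ge p$.

*The learning problem.* Put $\mu_j=m_jv_j/m$ for $1\le j\le J$. Put also $\mu_0=1-\sum_{j\ge1}\mu_j$ and $u_0=1$, so that $p=\sum_{j\ge0}\mu_ju_j$.

For a large integer $M$, a *cell* is an element of $C=\{0,\dots,J\}\times\{1,\dots,M\}$, and its first entry is its *type*. A random cell has type distribution $\mu$ and an independent uniform second entry. Let

$$N=\big\lceil2(m+1)^{J-1}e^{K-\kappa}\big\rceil\le(m+1)^Je^{K-\kappa}.$$

An input $x\in C^N$ consists of $N$ independent random cells, and its label is $+1$.

A voter is a pair $(n,\xi)$, with a jury $n\in\{1,\dots,N\}$ and a table $\xi\in\{0,1\}^C$. It errs on $x$ exactly when $\xi(x_n)=1$. Under the prior, $n$ is uniform and the entries of $\xi$ are independent, with mean $u_j$ on cells of type $j$. By adding inputs of probability zero, we may assume that different voters are different functions.

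*A lucky jury appears with probability above $\delta$.* We use a standard fact from the method of types [Cover and Thomas, 2006, Section 11.1]. Among the count vectors of $k$ draws on $J$ letters, the vector $(k_j)$ is a most likely one under the probabilities $(k_j/k)$. Its probability is therefore at least $(k+1)^{1-J}$.

Call jury $n$ *lucky* if the $n$th cells of the $m$ training inputs are distinct and exactly $m_j$ of them have type $j$, for each $j\ge1$. These events are independent across juries. As $M\to\infty$, the probability of each tends to

$$\theta=\binom m{m_1,\dots,m_J}\prod_{j\ge1}\mu_j^{m_j}\ge(m+1)^{1-J}\prod_{j\ge1}v_j^{m_j}\ge(m+1)^{1-J}e^{\kappa-K-L},$$

where the last step is (9). Hence $N\theta\ge2\delta$, and

$$1-(1-\theta)^N\ge1-e^{-2\delta}>\delta .$$

For all large $M$, some jury is therefore lucky with probability greater than $\delta$.

*The posterior.* Let jury $n$ be lucky. Let $Q$ be the prior conditioned on belonging to jury $n$ and on making, for each $j$, exactly $m_j\omega_j$ errors on its training cells of type $j$.

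By symmetry, $W_Q=\omega_j$ on each of those examples, so $w^Q$ is a permutation of $w$. The other entries of $\xi$ keep their prior distribution, and the training cells have total probability at most $m/M$. Thus $R_D(G_Q)\ge p-m/M$.

Let $e^{-d_0}$ be the prior mass of the conditioning set. It is the same for every lucky jury and sample. The fact on types, applied with two letters, gives

$$d_0\le\ln N+\sum_j\big[m_j\mathrm{kl}(\omega_j,u_j)+\ln(m_j+1)\big]\le K+2J\ln(m+1)=d .$$

Add one voter of prior mass $1-e^{d_0-d}$ and rescale the others. Now $D_\alpha(Q\|P)=d$ for every $\alpha$.

If $U(w,d)<p$, then for large $M$ the bound fails with probability greater than $\delta$. This contradicts its validity. □

Moving budget from $L$ to $K$ can only increase $\mathcal B$, and $\mathrm{KL}\le D_\alpha$. Under the assumptions of Theorem 9, the infimum $U^*(w,d)$ over all valid bounds therefore satisfies

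$$\mathcal B\big(w,\,d-2J\ln(m+1),\,\ln\tfrac1\delta\big)\le U^*(w,d)\le\mathcal B\big(w,\,d+4\ln(2m),\,\ln\tfrac1\delta\big)+\tfrac3m .\tag{11}$$

By (10), $\mathcal B$ depends only on the distribution of the entries of $w$ and on $(K/m,L/m)$. It is concave, hence continuous, in the latter pair. So the two sides of (11) have the same limit when the margin distribution is fixed and $d$ and $\ln\frac1\delta$ grow proportionally to $m$.

### 4.2 All Additive Bounds

For bounds of the form (4), the logarithmic slack disappears.

**Theorem 10.** *Let $\alpha\in[1,\infty]$, let $a,b>0$, and let $\psi:[0,1]\to\mathbb R$ be continuous. The function*

$$U(w,d)=\langle\psi(w)\rangle+\frac{a\,d+b\ln\frac1\delta}{m}$$

*is valid for $(m,\delta,\alpha)$ for all $m\ge1$ and $\delta\in(0,1]$ if and only if there is $\gamma>1$ such that $\psi\ge\varphi_{a,\min\{a,b\},\gamma}$ on $[0,1]$.*

*Proof.* Sufficiency follows from Theorem 4 and $\mathrm{KL}\le D_\alpha$.

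For necessity, let $b_0=\min\{a,b\}$. For rational $w\in[0,1]$, $u\in(0,1)$ and $v>0$, define

$$f(w,u,v)=1-v(1-u)+b_0\ln v-a\,\mathrm{kl}(w,u)-\psi(w).$$

We first show that every finite list of such triples satisfies

$$\langle v\rangle\le1\quad\Longrightarrow\quad\langle f\rangle\le0.\tag{12}$$

Let $x=\langle\mathrm{kl}(w,u)\rangle$ and $y=\langle-\ln v\rangle\ge0$, and fix $\eta>0$. Repeat the list a number of times divisible by all denominators of the $w_i$, and call the resulting length $m$. Set

$$(K,L)=\begin{cases}m\,(x+\eta,\ y+\eta)&\text{if }b\le a,\\ m\,(x+y+\eta,\ \eta)&\text{if }b>a.\end{cases}$$

The repeated list is feasible for $\mathcal B(w,K,L)$. For large $m$, Theorem 9 with $\delta=e^{-L}$ and $d=K+2J\ln(m+1)$ gives

$$1-\langle v(1-u)\rangle\le\langle\psi(w)\rangle+ax+b_0y+(a+b)\eta+\frac{2aJ\ln(m+1)}m .$$

Letting $m\to\infty$ and then $\eta\to0$ proves (12).

Now take the convex hull of all points $(v,f(w,u,v))$ in the plane. For $s>0$, let $F(s)$ be the supremum of the second coordinate over the points of this hull whose first coordinate is at most $s$. The function $F$ is concave, nondecreasing and never $-\infty$. Approximating convex weights by rational ones, (12) gives $F(s)\le0$ for $s<1$. By concavity, $F$ is then finite and continuous on $(0,\infty)$, with $F(1)\le0$.

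Let $\gamma-1\ge0$ be a supergradient of $F$ at $1$. Then $f(w,u,v)\le(\gamma-1)(v-1)$, that is,

$$\psi(w)\ge\gamma-v(\gamma-u)+b_0\ln v-a\,\mathrm{kl}(w,u).$$

By continuity this holds for all $w\in[0,1]$, so $\psi\ge\varphi_{a,b_0,\gamma}$. If $\gamma$ were $1$, taking $w=1$, $u\to1$ and then $v\to\infty$ would give $\psi(1)=\infty$. Hence $\gamma>1$. □

## 5 WHEN CAN THE MARKOV STEP BE IMPROVED?

Throughout this section, $q=\langle w\rangle\in(0,1)$, $K,L>0$ and $\tau=(K+L)/m$.

### 5.1 An Exact Criterion

**Theorem 11.** *Let $p=\mathrm{kl}^{-1}(q,\tau)$. Then $\mathcal B(w,K,L)\le p$, with equality if and only if*

$$-\sum_{i=1}^m\ln\Big(1+\frac{(p-q)(w_i-q)}{q(1-q)}\Big)\ge L.\tag{13}$$

*Proof.* Take a feasible pair with objective value $p'$. Then $\langle v(1-u)\rangle=1-p'$ and $\langle vu\rangle\le p'$. By (9) and the log-sum inequality,

$$\tau\ge\Big\langle w\ln\frac w{vu}+(1-w)\ln\frac{1-w}{v(1-u)}\Big\rangle\ge q\ln\frac q{\langle vu\rangle}+(1-q)\ln\frac{1-q}{1-p'}\ge\mathrm{kl}(q,p').$$

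Hence $p'\le p$. If $p'=p$, all three inequalities are equalities, which forces

$$v_iu_i=\frac pq\,w_i,\qquad v_i(1-u_i)=\frac{1-p}{1-q}\,(1-w_i).$$

These equations determine a single pair. It has $\langle v\rangle=1$ and objective value $p$, it meets (9) with equality, and its $v_i$ is the argument of the logarithm in (13). It is therefore feasible exactly when it satisfies (8), which is equivalent to (13). □

### 5.2 An Explicit Form

Let $\rho=\langle(w-q)^2\rangle/(q(1-q))\in[0,1]$. This is the correlation between the errors of two voters drawn independently from $Q$, on a random training example.

**Proposition 12.** *Define*

$$G=\sqrt{\frac{2q(1-q)}m}\times\begin{cases}\sqrt{(1-\rho)K}+\sqrt{\rho L}&\text{if }\rho\le\frac L{K+L},\\[1mm] \sqrt{K+L}&\text{otherwise.}\end{cases}$$

*Then $q+G-\frac52\tau\le\mathcal B(w,K,L)\le q+G+\frac32\tau$.*

*Proof.* Put $\sigma_1^2=\langle w(1-w)\rangle=(1-\rho)q(1-q)$ and $\sigma_2^2=\rho\,q(1-q)$. Elementary maximization shows that

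$$G=\max_{0\le x\le K/m}\Big[\sigma_1\sqrt{2x}+\sigma_2\sqrt{2(\tau-x)}\Big].\tag{14}$$

Let $g(t)=t-1-\ln t$. We have $g(t)\ge\frac12\ln^2t$ for $t\ge1$, and $g(t)\ge\frac12(1-t)^2$ for $t\le1$. Consequently,

$$|t-1|\le\sqrt{2g(t)}+g(t).\tag{15}$$

*Upper bound.* For a feasible pair, set $x=\langle\mathrm{kl}(w,u)\rangle$, $y=\langle g(v)\rangle$ and $s=1-\langle v\rangle$. These are nonnegative, with $x\le K/m$ and $x+y+s\le\tau$. The objective minus $q$ equals

$$\langle u-w\rangle+\langle(v-1)(u-q)\rangle+(1-q)s.\tag{16}$$

For $0<w_i<1$, let $\xi$ be Bernoulli with mean $w_i$. Let $T$ be the likelihood ratio of mean $u_i$ against mean $w_i$, evaluated at $\xi$. Then $u_i-w_i=\mathbf E(T-1)(\xi-w_i)$ and $\mathrm{kl}(w_i,u_i)=\mathbf E\,g(T)$. By (15) and the Cauchy–Schwarz inequality,

$$u_i-w_i\le\sqrt{2w_i(1-w_i)\,\mathrm{kl}(w_i,u_i)}+\mathrm{kl}(w_i,u_i).$$

This also holds for $w_i\in\{0,1\}$. So the first term of (16) is at most $\sigma_1\sqrt{2x}+x$.

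Pinsker's inequality gives $\langle(u-q)^2\rangle^{1/2}\le\sigma_2+\sqrt{x/2}$. By (15), the second term is then at most $\sigma_2\sqrt{2y}+\sqrt{xy}+y$. In total, (16) is at most $G+\frac32\tau$.

*Lower bound.* Let $x$ attain (14), and put $r_1=\sqrt{2x}$ and $r_2=\sqrt{2(\tau-x)}$. Let $\lambda_k=r_k/(\sigma_k+r_k)$, or $\lambda_k=0$ if $\sigma_k=0$. Choose

$$u_i=w_i+\lambda_1w_i(1-w_i),\qquad v_i=1+\lambda_2(w_i-q).$$

Then $\langle v\rangle=1$ and $T=1+\lambda_1(\xi-w_i)$. The inequality $g(1+t)\le t^2/(2(1-|t|))$ gives $\langle\mathrm{kl}(w,u)\rangle\le r_1^2/2$ and $\langle-\ln v\rangle\le r_2^2/2$, so the pair is feasible.

Expression (16) now equals $\lambda_1\sigma_1^2+\lambda_2\sigma_2^2+\langle(v-1)(u-w)\rangle$. Here $\lambda_k\sigma_k^2\ge r_k\sigma_k-r_k^2$, and the last term is at least $-r_1r_2/2$ by Cauchy–Schwarz. Since $r_1^2+r_2^2=2\tau$, the total is at least $G-\frac52\tau$. □

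The two regimes agree qualitatively with the observations of Bégin et al. [2016]. Voters that err together leave nothing to recover at first order, whereas diverse voters make confidence cheap.

### 5.3 The Two Extreme Profiles

**Unanimous voters.** If $w\in\{0,1\}^m$, the left side of (13) equals $K+L$, so $\mathcal B=\mathrm{kl}^{-1}(q,\tau)$. In the proof of Theorem 9, all voters in the support of $Q$ have empirical risk exactly $q$. That proof therefore also applies to any bound that depends only on $D_\alpha$ and on the distribution of $R_S(h)$ under $Q$. When this distribution is concentrated at $q$, $d>4\ln(m+1)$ and $\delta\le\frac12$, such a bound is at least

$$\mathrm{kl}^{-1}\Big(q,\ \frac{d-4\ln(m+1)+\ln\frac1\delta}m\Big).\tag{17}$$

This covers the bounds of Bégin et al. [2016], and any variant of them based on Chebyshev's inequality that uses no further information.

**Equal margins.** If all $w_i$ equal $q$, Lemma 6 lets us take $u$ and $v$ constant. The best $v$ is $e^{\mathrm{kl}(q,u)-\tau}$, and $(1-u)e^{\mathrm{kl}(q,u)}$ decreases in $u$. Hence

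$$\mathcal B(w,K,L)=1-\big(1-\mathrm{kl}^{-1}(q,K/m)\big)\,e^{-L/m}.\tag{18}$$

The construction of Theorem 9 with $J=1$ gives such a profile, again with all voters at empirical risk $q$. For fixed $q$ and $\ln m\ll d\ll\ln\frac1\delta\ll m$, Theorem 7 certifies a gap $R_D(G_Q)-q$ of order at most $\sqrt{d/m}+\frac1m\ln\frac1\delta$. The gap in (17) has order $\sqrt{\frac1m\ln\frac1\delta}$, which is larger by an unbounded factor.

For a numerical instance of (18), take $m=10^4$, $q=0.4$, $\mathrm{KL}(Q\|P)=2$ and $\delta=0.05$.

| Bound | Value |
|---|---|
| kl bound (1) | 0.422 |
| Formula (1) with $2\sqrt m$ deleted | 0.416 |
| Theorem 7, including all its overhead | 0.413 |

## 6 CONCLUSION & FUTURE WORK

The kl bound lets the divergence and the confidence term share one budget. Knowledge of the margins adds the single constraint (8). Nothing more can be gained by additive bounds valid at all sample sizes. Under the assumptions of Theorem 9, arbitrary bounds can gain only the logarithmic shift and the $3/m$ in (11), whatever the Rényi order.

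Theorem 9 says nothing about divergences below $2J\ln(m+1)$. This range includes the experiments of Bégin et al. [2016], and the Rényi order can matter there. It also remains to remove the dependence on $J$ and to reduce the overhead $4\ln(2m)$. Finally, the right side of (4) is convex in $Q$ and penalizes unequal margins, so it may be useful as a training objective.

## References

L. Bégin, P. Germain, F. Laviolette, and J.-F. Roy. PAC-Bayesian bounds based on the Rényi divergence. In *AISTATS*, 2016.

S. Bobkov, I. Gentil, and M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 80(7), 2001.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Mathématique*, 334(6), 2002.

S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

O. Catoni. *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics, 2007.

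O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

A. Foong, W. Bruinsma, D. Burt, and R. Turner. How tight can PAC-Bayes be in the small data regime? In *NeurIPS*, 2021.

F. Hellström and B. Guedj. Comparing comparators in generalization bounds. In *AISTATS*, 2024.

J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. In *COLT*, 2010.

K. Jang, K.-S. Jun, I. Kuzborskij, and F. Orabona. Tighter PAC-Bayes bounds through coin-betting. In *COLT*, 2023.

S. Kakade, K. Sridharan, and A. Tewari. On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. In *NIPS*, 2008.

A. Lacasse, F. Laviolette, M. Marchand, and F. Turgeon-Boutin. Learning with randomized majority votes. In *ECML/PKDD*, 2010.

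J. Langford, M. Seeger, and N. Megiddo. An improved predictive accuracy bound for averaging classifiers. In *ICML*, 2001.

X. Li and J. Long. Anytime-valid PAC-Bayes certificates for adaptive test-time scaling. arXiv:2611.21241, 2026.

G. Lugosi and G. Neu. Online-to-PAC conversions: Generalization bounds via regret analysis. arXiv:2305.19674, 2023.

K. Marton. Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. *Annals of Probability*, 24(2), 1996.

A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

D. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37(3), 1999.

A. Owen. Empirical likelihood ratio confidence intervals for a single functional. *Biometrika*, 75(2), 1988.

M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *JMLR*, 3, 2002.

I. Tolstikhin and Y. Seldin. PAC-Bayes-empirical-Bernstein inequality. In *NIPS*, 2013.

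T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Information Theory*, 60(7), 2014.
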